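# Self-Improving Storage Control With Convex Costs and Bounded Price Densities: Near-Optimal Cube-Root Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wind farm that backs its delivery commitment with a battery must learn the value of stored energy while it operates. For independent and identically distributed (i.i.d.) inputs, Lu, Yi, Zhang and Wu bounded the regret of a self-improving controller by $O(T^{3/4})$ over $T$ slots. This paper goes below the square-root rate when the slot cost is convex and the penalty prices have bounded densities given the wind data. We show that a controller with no tuning parameter has regret $O(T^{1/3}\log^2T)$, uniformly over wind distributions and with no mixing or curvature condition. We also give instances of this kind that force regret $\Omega(T^{1/3})$ on every controller. For each fixed such distribution with nonnegative prices and a mismatch of both signs, the regret is $O(\log T)$. Both rates follow from one bound, governed by a price margin and by the residence time of stored energy. This bound is optimal up to a squared logarithm and an additive constant once its parameters exceed explicit thresholds. Without convexity or densities, the same controller has regret $O(\sqrt T)$.**

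***Index Terms*—Storage control, wind power, online learning, minimax regret.**

## I. Introduction

A wind farm pays a penalty when its delivery departs from its commitment. A battery reduces these payments, but energy spent on one shortage is unavailable for the next, which may be more expensive. Each decision therefore compares the current price with the marginal value of stored energy, and this value must be learned from data.

Lu et al. [1] propose a controller that re-estimates the value function as data arrive. Their main result [1, Th. 5] bounds its regret by $O(T/(N+T)^{1/4})$, where $N$ is the number of historical samples. They give no lower bound.

In this paper, we show that for convex slot costs two quantities determine the cost of learning. One is how often a price falls near the marginal value. The other is how long a marginal unit of energy stays in the battery.

### A. Related Works

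Early guarantees for online storage control bound the long-run suboptimality [2] or the competitive ratio [3]. Recently, Asgari and Neely [4] and Asgari [5] obtain $O(\sqrt T)$ regret for leaky storage with adversarial inputs, measured against disturbance-action policies. Anunrojwong et al. [6] find a spectrum of rates for trading with storage, with a known price distribution and a clairvoyant benchmark. In contrast, our distribution is unknown, and our benchmark is the best causal policy.

Storage control is also a Markov decision process (MDP) with exogenous inputs. For episodic MDPs of this kind, square-root regret is attainable without exploration when the inputs are observed [7], [8]. Our $O(\sqrt T)$ bound is in the same spirit and uses standard tools.

Faster rates go back to margin conditions in classification [9], [10], where the exponents $(1+\alpha)/(2+\alpha)$ and $(1+\alpha)/2$ that appear below are familiar. In sequential problems, Hu et al. [11] derive fast rates from an action margin with a fixed discount factor. Duan and Wainwright [12] obtain logarithmic regret from stability conditions with a fixed episode length. Wang et al. [13] use growth conditions on the action-value function, and Lyu et al. [14] treat the newsvendor problem. Our problem has one undiscounted trajectory, on which an error can persist indefinitely. To our knowledge, neither the cube-root minimax rate nor the sharp dependence on residence time was known for it.

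We borrow several ideas: marginal-value analysis of storage [15], control of accumulated variance by a telescoping square [16], doubling epochs [17], and van Trees lower bounds for regret [18], [19].

### B. Our Contributions

All results are for i.i.d. inputs.

- *Cube-Root Regret Without Mixing:* For convex slot costs and bounded conditional price densities, the regret is $O(T^{1/3}\log^2T)$ uniformly over wind distributions. The key step charges the variance of the estimated marginal value to the controller's own decision errors.
- *Logarithmic Regret for a Fixed Distribution:* If the prices are also nonnegative and the mismatch takes both signs, the same controller has regret $O(\log T)$, with a distribution-dependent constant.
- *Matching Lower Bounds:* For convex slot costs and every margin exponent in $(0,1]$, we determine the minimax regret jointly in the horizon, the sample size, the margin constant and the residence time. The match is up to a squared logarithm and an additive constant, for parameters above explicit thresholds.

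Section II gives the model, and Section III defines the two measures of difficulty. Sections IV and V treat a fixed and a growing dataset, respectively. Section VI concludes. Full proofs are in the Appendix.

## II. System Models

We use the model of [1]. At the start of slot $t$, the controller observes $q_t=(p_t^+,p_t^-,\hat w_t,w_t)$. These are the surplus price, the shortage price, the commitment $\hat w_t\ge0$ and the generation $w_t\ge0$. The inputs and $N\ge1$ historical samples are i.i.d. with unknown law $P$. We write $d=w-\hat w$ for the mismatch.

The state of charge (SoC) is $x_t\in[0,C]$, with $x_1$ given. Changing it by $a$ draws energy $\phi(a)=a/\eta^+$ if $a\ge0$ and $\phi(a)=a/\eta^-$ if $a<0$, where $0<\eta^+\le1\le\eta^-$. The slot cost is

$$h_q(a)=p^+\big(d-\phi(a)\big)^++p^-\big(\phi(a)-d\big)^+. \tag{1}$$

The move must lie in an interval $\mathcal A(q)=[\underline a,\overline a]\subseteq[-C,C]$ that contains $0$ and is a known measurable function of $(\hat w,w)$. This allows rate limits. In [1],

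$$\underline a=-C,\qquad \overline a=\min\{\eta^+w,C\}. \tag{2}$$

The feasible next states form $Y(x,q)=[0,C]\cap(x+\mathcal A(q))$.

Throughout, $h_q$ is almost surely $L$-Lipschitz on $\mathcal A(q)$. If $|p^\pm|\le p_{\max}$, we may take $L=p_{\max}/\eta^+$. We subtract the uncontrollable term $h_q(0)$ from (1), so that costs are bounded, and write $c_t=h_{q_t}(x_{t+1}-x_t)$.

*Definition 1 (Regret):* Let $J_T^*$ be the infimum of the expected $T$-slot cost over causal policies that know $P$. The regret of a controller is

$$\mathcal R=\mathbb E\sum_{t=1}^Tc_t-J_T^*. \tag{3}$$

An upper bound on $\mathcal R$ therefore holds against every causal policy, including the discount-optimal one used in the analysis of [1]. Our rates below $\sqrt T$ need the following condition.

*Assumption 1 (Convex Slot Cost):* Almost surely, $h_q$ is convex on $\mathcal A(q)$.

Listing the slopes of (1) shows that it holds in each of these cases:

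1. The battery is lossless and $p^++p^-\ge0$.
2. Surplus is free or remunerated, with $-p^-\le p^+\le0$.
3. The prices are nonnegative and the *no-dumping rule* is in force: $\underline a=0$ whenever $d>0$.

*Remark:* The analysis in [1] treats the slot cost as convex. Under (2) with losses and $p^+>0$, however, $h_q$ has a concave kink at $0$ in surplus slots. The no-dumping rule removes the kink, and it then binds the benchmark as well. For the nonconvex model we prove only the $O(\sqrt T)$ bound.

## III. Online Algorithm Design: Structural Preliminaries

In this section, we express the regret through a value function and then define the two measures of difficulty.

### A. Value Function and Regret Decomposition

For an $L$-Lipschitz function $F$ on $[0,C]$, consider the one-shot problem

$$W_F(x,q)=\min_{y\in Y(x,q)}\ h_q(y-x)+F(y). \tag{4}$$

Let $\pi_F(x,q)$ be its largest minimizer, and let $\mathcal TF(x)=\mathbb E\,W_F(x,q)$. The next two lemmas are standard.

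*Lemma 1:* The function $W_F(\cdot,q)$ is $L$-Lipschitz. If $F$ and $h_q$ are convex, then $W_F(\cdot,q)$ is convex, and $0\le\pi_F(x',q)-\pi_F(x,q)\le x'-x$ for $x\le x'$.

The $L$-Lipschitz functions with $F(0)=0$ form a convex set that is compact in the supremum norm. The continuous map $F\mapsto\mathcal TF-\mathcal TF(0)$ preserves this set. Schauder's theorem gives an $L$-Lipschitz $V$ and a number $g$ with

$$\mathcal TV=V+g. \tag{5}$$

Under Assumption 1, the same argument within the convex functions gives a convex $V$. We fix such a solution and define the *gap* in slot $t$ as

$$\Gamma_t=c_t+V(x_{t+1})-W_V(x_t,q_t)\in[0,2LC]. \tag{6}$$

*Lemma 2:* Every causal controller satisfies

$$\mathbb E\sum_{t=1}^Tc_t=Tg+V(x_1)-\mathbb EV(x_{T+1})+\mathbb E\sum_{t=1}^T\Gamma_t, \tag{7}$$

and $\big|\mathcal R-\mathbb E\sum_{t\le T}\Gamma_t\big|\le LC$.

### B. Price Margin and Residence Time

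*Definition 2 (Margin):* Let $\alpha\in(0,1]$ and $\rho\ge1$. The law $P$ has margin $(\alpha,\rho)$ if, for all $x\in[0,C]$ and $\delta>0$,

$$\mathbb E\,\mathrm{Leb}\big\{y\in Y(x,q):|h_q'(y-x)+V'(y)|\le\delta L\big\}\le\rho C\delta^\alpha. \tag{8}$$

The left side is the expected amount of energy on which the optimal decision is nearly tied.

*Definition 3 (Residence Time):* Let $X_j(x)$ be the SoC after $j$ slots of the policy $\pi_V$ started at $x$. With the same inputs for all starting points, the residence time is

$$\sup_{x\ne x'}\ \sum_{j\ge0}\frac{\mathbb E|X_j(x)-X_j(x')|}{|x-x'|}\in[1,\infty]. \tag{9}$$

Let $\mathcal P(\alpha,\rho,\tau)$ be the class of laws that satisfy Assumption 1 and, for some convex $L$-Lipschitz solution of (5), have margin $(\alpha,\rho)$ and residence time at most $\tau$. The choice $\tau=\infty$ imposes no mixing condition.

*Proposition 1:* Let Assumption 1 hold.

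(a) If each of $p^+$ and $p^-$ has a conditional density at most $f$ given $(\hat w,w)$, then (8) holds with $\alpha=1$ and $\rho=\max\{1,2\eta^-Lf\}$.

(b) If $V$ is $\mu$-strongly convex, then (8) holds with $\alpha=1$ and $\rho=\max\{1,2L/(\mu C)\}$.

(c) Let $p^\pm\ge0$, and let $m$ be a positive integer. Suppose that each of the events $\{\min(\eta^+d,\overline a)\ge C/m\}$ and $\{\min(-\eta^-d,-\underline a)\ge C/m\}$ has probability at least $\beta>0$. Then the residence time is at most $m\cdot m!/\beta^m$.

Part (a) places no restriction on the wind distribution. The bound in part (c) is crude, and we use only its finiteness.

## IV. Online Algorithm Design: Learning From a Fixed Dataset

In this section, we estimate the value function from $n$ samples and bound the loss of the resulting policy. The letter $K$ denotes positive absolute constants, which may change between occurrences.

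### A. Value Function Estimation

Let $P_n$ be the empirical law, and let $\mathcal T_nF(x)=P_nW_F(x,\cdot)$. We use the sample-average estimator of [1], with a continuous SoC and a discount factor that tends to one:

$$F_n=(1-1/n)\,\mathcal T_nF_n. \tag{10}$$

The right side is a contraction, so $F_n$ is unique. By Lemma 1, $F_n$ is $L$-Lipschitz, and it is convex under Assumption 1. Since $\mathcal T_nF_n-F_n=\mathcal T_nF_n/n$, we have

$$\mathrm{Lip}(\mathcal T_nF_n-F_n)\le L/n. \tag{11}$$

*Remark:* The proofs use only these three properties. Under Assumption 1, a function that has them can be computed with polynomially many arithmetic operations in $n$ (Appendix G).

### B. Theoretical Guarantees

We first bound the drift of the estimated marginal value by its own fluctuation. Write $F'(x;u)=\lim_{s\downarrow0}(F(x+su)-F(x))/s$.

*Lemma 3 (Drift of the Marginal Value):* Let Assumption 1 hold, and let $3\le k\le n$. There is a function $\omega\ge\sqrt{k/n}$ of the samples with

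$$\mathbb E\min\{1,\omega^2\}\le Kk\log^2k/n$$

and the following property. For all $x,x+u\in[0,C]$, the derivatives $U=F_n'(x;u)$ and $Z(q)=W_{F_n}(\cdot,q)'(x;u)$ satisfy

$$|P(Z-U)|\le\omega\Big(\sqrt{P(Z-U)^2/k}+L|u|/k\Big). \tag{12}$$

Define

$$r(n)=\min\Big\{\rho\Big(\frac\tau n\Big)^{\frac{1+\alpha}2},\ \rho^{\frac1{2+\alpha}}n^{-\frac{1+\alpha}{2+\alpha}}\Big\},\qquad\Lambda(n)=\log^2\big(2+\min\{\tau,n\}\big). \tag{13}$$

*Theorem 1 (Loss From a Fixed Dataset):* Run $\pi_{F_n}$ for $\ell$ slots on fresh inputs, from a state that may depend on the $n$ samples.

(a) For every $P$, $\ \mathbb E\sum_{t\le\ell}\Gamma_t\le KLC(1+\ell/\sqrt n)$.

(b) For $P\in\mathcal P(\alpha,\rho,\tau)$, $\ \mathbb E\sum_{t\le\ell}\Gamma_t\le KLC\big(1+\ell\,\Lambda(n)r(n)\big)$.

To interpret the rate, put $k_*(n)=(n^\alpha/\rho^2)^{1/(2+\alpha)}$. Then

$$r(n)=\rho\Big(\frac{\min\{\tau,k_*\}}n\Big)^{\frac{1+\alpha}2},\qquad\rho\,k_*\Big(\frac{k_*}n\Big)^{\alpha/2}=1. \tag{14}$$

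Informally, $n$ samples contain about $n/\tau$ complete stays of a marginal unit, so its value is known to within $\sqrt{\tau/n}$. This error reverses a fraction $\rho(\tau/n)^{\alpha/2}$ of the decisions. But a unit can be wrongly spent only once per stay, which caps that fraction at $1/\tau$. The two fractions meet at $\tau=k_*$.

## V. Online Algorithm Design: Learning While Operating

In this section, we let the dataset grow, state the main result, and show that it is nearly optimal.

### A. Self-Improving Controller

**Algorithm 1** Self-Improving Control With Doubling

```
Input: N historical samples; initial SoC x_1.
for t = 1, 2, ... do
    Set n = N + t - 1;
    if n is one of N, 2N, 4N, ... then
        Set F = F_n, computed from the n stored samples by (10);
    end if
    Observe q_t and move to x_{t+1} = pi_F(x_t, q_t);
    Store q_t;
end for
```

The controller does not use $T$, $\alpha$, $\rho$ or $\tau$. It solves (10) only $O(\log T)$ times.

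### B. Performance Analysis

*Theorem 2 (Regret Upper Bound):* For every $P$, Algorithm 1 satisfies $\mathcal R\le KLC(1+T/\sqrt{N+T})$. For $P\in\mathcal P(\alpha,\rho,\tau)$, it satisfies

$$\mathcal R\le KLC\Big(1+\Lambda(N+T)\sum_{n=N}^{N+T-1}r(n)\Big). \tag{15}$$

The first bound lowers the exponent of [1, Th. 5] from $3/4$ to $1/2$ in the full model. Taking $\tau=\infty$ in the second gives $O(T^{1/(2+\alpha)}\log^2T)$ for fixed $N$ and $\rho$.

*Corollary 1 (Cube-Root and Logarithmic Regret):* Let Assumption 1 and the hypothesis of Proposition 1(a) or 1(b) hold. With the corresponding $\rho$, and with $\tau\le\infty$ the residence time,

$$\mathcal R\le KLC\Big(1+\Lambda(N+T)\min\Big\{\frac{\rho^{1/3}T}{(N+T)^{2/3}},\ \rho\tau\log\Big(1+\frac TN\Big)\Big\}\Big). \tag{16}$$

Suppose also that the limits are (2), with or without the no-dumping rule, that $p^\pm\ge0$, and that $d$ takes both signs with positive probability. Then $\mathcal R=O(\log T)$, with a constant depending on $P$.

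### C. Fundamental Limits

*Theorem 3 (Regret Lower Bound):* Let the limits be (2), with or without the no-dumping rule, and let the efficiencies be arbitrary. Let $\alpha\in(0,1]$, $\rho\ge8$, $\tau\in[12,\infty]$ and $k_*(N+T)\ge12$. Every causal controller, possibly randomized, satisfies

$$\sup_{P\in\mathcal P(\alpha,\rho,\tau)}\mathcal R\ \ge\ LC\Big(\frac1{K_\alpha}\sum_{n=N}^{N+T-1}r(n)-1\Big), \tag{17}$$

where $K_\alpha$ depends only on $\alpha$. The hard laws have nonnegative prices. If $\alpha=1$, and the battery is lossless or the no-dumping rule is in force, they can be chosen with conditional price densities at most $\rho/(\eta^+L)$.

If only Assumption 1 is imposed, the supremum is at least $LC\big(T/(K\sqrt{N+T})-1\big)$.

Thus (15) is optimal up to the factor $\Lambda$ and constants. For $\alpha=1$ and fixed $N$, the minimax regret grows like $(\rho T)^{1/3}$ until $T$ is of order $\rho^2\tau^3$. Each later doubling of $T$ adds order $\rho\tau$, again up to $\Lambda$. The last statement of the theorem shows that convexity alone cannot give a uniform rate below $\sqrt T$.

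## VI. Conclusion

For i.i.d. inputs and convex slot costs, we have characterized the cost of learning to operate a battery through a price margin and a residence time. With bounded price densities, the worst-case regret is $T^{1/3}$ up to logarithms, and a finite residence time makes the regret logarithmic. One controller attains both rates.

We do not know whether the factor $\Lambda$ can be removed. Extending the fast rates to nonconvex slot costs and to temporally correlated inputs also remains open.

## Appendix

We rescale energy and money so that $L=C=1$. This leaves $\alpha$, $\rho$ and $\tau$ unchanged. We discard the null set of inputs on which the standing assumptions fail.

### A. Proof of Lemmas 1 and 2

Let $y=x+a$ be optimal at $x$, and let $y'$ be the projection of $x'+a$ onto $[0,1]$. The move $a'=y'-x'$ lies between $0$ and $a$, so it is feasible at $x'$. Also, $y'$ lies between $y$ and $x'+a$, so $|y'-y|+|a'-a|=|x'-x|$. Hence $W_F(x',q)\le W_F(x,q)+|x'-x|$.

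In the convex case, $W_F$ is a partial minimum of a jointly convex function, so it is convex. Let $x<x'$ have largest minimizers $y=x+a$ and $y'=x'+a'$.

If $y'<y$, exchanging the two destinations is feasible, and convexity gives

$$h_q(y-x')+h_q(y'-x)\le h_q(y-x)+h_q(y'-x').$$

Then $y$ is also optimal at $x'$, a contradiction. If $a'>a$, exchanging the two moves is feasible, and

$$F(x+a')+F(x'+a)\le F(x+a)+F(x'+a').$$

Then $x+a'>y$ is optimal at $x$, again a contradiction. This proves Lemma 1.

Since $q_t$ is independent of $x_t$, (5) gives $\mathbb EW_V(x_t,q_t)=g+\mathbb EV(x_t)$. Summing (6) yields (7). Gaps are nonnegative and vanish under $\pi_V$, so

$$Tg+V(x_1)-\max V\le J_T^*\le Tg+V(x_1)-\min V.$$

As $\max V-\min V\le1$, Lemma 2 follows. ■

### B. Proof of Proposition 1

(a) Condition on $(\hat w,w)$, which fixes $Y(x,q)$. For almost every $y$, the slope $h_q'(y-x)$ is a fixed one of $-p^+/\eta^\pm$ and $p^-/\eta^\pm$. It lies within $\delta$ of $-V'(y)$ with probability at most $2\eta^-f\delta$. Integrate over $y$.

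(b) The function $y\mapsto h_q'(y-x)+V'(y)$ increases at rate at least $\mu$. The set in (8) therefore has length at most $2\delta/\mu$.

(c) Let $y(\lambda)$ be the largest minimizer of $V(y)-\lambda y$. It is nondecreasing in $\lambda$. Write the objective of (4) as

$$[V(y)-\lambda y]+[h_q(y-x)+\lambda y].$$

The first bracket is nonincreasing up to $y(\lambda)$ and strictly increasing afterwards.

On the first event in (c), take $\lambda=p^+/\eta^+\ge0$. The second bracket is convex and is constant on $[x,x+1/m]$. Hence

$$\min\{x+1/m,\,y(\lambda)\}\le\pi_V(x,q)\le y(\lambda)\quad\text{for }x\le y(\lambda).$$

On the second event, take $\lambda=-p^-/\eta^-\le0$. The second bracket is now constant on $[x-1/m,x]$. Hence

$$y(\lambda)\le\pi_V(x,q)\le\max\{x-1/m,\,y(\lambda)\}\quad\text{for }x\ge y(\lambda).$$

Let $x<x'\le y(0)$. By exchangeability, with probability at least $\beta^m/m!$ the next $m$ inputs all lie in the first event and have nondecreasing $p^+$. Both trajectories then stay at or below the current threshold $y(\lambda)$. In each slot, the lower one either reaches the threshold, so that the two merge, or gains at least $1/m$ and remains below $1$. The latter cannot happen $m$ times.

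For $y(0)\le x<x'$, argue in the same way with the second event and nondecreasing $p^-$. For $x<y(0)<x'$, insert a third trajectory started at $y(0)$. Distances never increase by Lemma 1, so in all cases

$$\mathbb E|X_m(x)-X_m(x')|\le(1-\beta^m/m!)\,|x-x'|.$$

Summing over blocks of $m$ slots proves the claim. ■

### C. Proof of Lemma 3

By homogeneity we may take $u=\pm1$, pointing into $[0,1]$. Then $|Z|,|U|\le1$.

*Step 1: Level sets.* Let $F$ be convex, and extend $F$ and $h_q$ by $+\infty$ outside their domains. This extends $W_F(\cdot,q)$ to a convex function on $\mathbb R$. Put

$$I_F(\lambda)=\arg\min_y\,[F(y)-\lambda y],\qquad J_q(\lambda)=\arg\min_a\,[h_q(a)+\lambda a].$$

Substituting $x=y-a$ shows that the minimizers of $W_F(x,q)-\lambda x$ form the interval $I_F(\lambda)-J_q(\lambda)$. In particular, the right derivative satisfies

$$\partial_+W_F(x,q)>\lambda\iff x\ge\max I_F(\lambda)-\min J_q(\lambda). \tag{18}$$

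Likewise, every strict comparison of a one-sided derivative with $\lambda$ compares an endpoint of $J_q(\lambda)$ with a number that does not depend on $q$.

Each endpoint is one of $\underline a,\,0,\,\eta^+d,\,\eta^-d,\,\overline a$. Since $h_q$ is convex, the choice is determined by the order of these five numbers and the signs of $\lambda-p^+/\eta^\pm$ and $\lambda+p^-/\eta^\pm$. So the sets $\{Z>\lambda\}$ and $\{Z<\lambda\}$ are Boolean combinations of a bounded number of half-spaces in the coordinates $(p^+,p^-,d,\underline a,\overline a)$. They belong to a class $\mathcal S$ that does not depend on $F$ and whose VC dimension is an absolute constant [20, Sec. 2.6].

*Step 2: Relative deviations.* We use the following result of [21], in the form given in [22]. Let a class have VC dimension $d_0$, and let $\sigma\in(0,1/2]$ and $\epsilon,\beta\in(0,1)$. If

$$n\ge K\,\frac{d_0\log(1/\sigma)+\log(1/\beta)}{\epsilon^2\sigma},$$

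then with probability at least $1-\beta$, every set $S$ in the class satisfies $|P_nS-PS|\le\epsilon\max\{PS,\sigma\}$.

Define

$$\Delta=\sup_{S\in\mathcal S}\frac{|P_nS-PS|}{\sqrt{PS+1/k}}.$$

Fix $s>0$. For $j=1,\dots,\lceil\log_2k\rceil$, take $\sigma_j=2^{-j}$, $\beta=e^{-s}/k$ and $\epsilon_j^2=K_1(\log k+s)/(n\sigma_j)$, with $K_1$ a large absolute constant.

If $2K_1k(\log k+s)\le n$, then every $\epsilon_j<1$. Each $S$ has an index $j$ with $\sigma_j\le\max\{PS,1/k\}\le2\sigma_j$. A union bound gives $\Delta^2\le4K_1(\log k+s)/n$ with probability at least $1-e^{-s}$. If instead $2K_1k(\log k+s)>n$, the same quantity bounds $1/k$. Integrating over $s$ gives

$$\mathbb E\min\{\Delta^2,1/k\}\le K\log k/n. \tag{19}$$

*Step 3: Integration over levels.* Let $v^2=P(Z-U)^2$ and $b=k^{-1/2}$. We have

$$Z-U=\int_0^2\big(\mathbf 1\{Z>U+s\}-\mathbf 1\{Z<U-s\}\big)\,ds.$$

Step 1 and the Cauchy–Schwarz inequality give

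$$\begin{aligned}|(P-P_n)Z|&\le2\Delta\int_0^2\sqrt{P(|Z-U|>s)+b^2}\,ds\\&\le2\Delta\Big(\int_0^2\frac{ds}{s+b}\Big)^{1/2}\Big(\int_0^2(s+b)\big[P(|Z-U|>s)+b^2\big]ds\Big)^{1/2}.\end{aligned}$$

The first integral in the last line is $\log(1+2\sqrt k)\le2\log k$. The second is at most $v^2/2+bv+4b^2\le4(v+b)^2$. Hence $|(P-P_n)Z|\le6\Delta\sqrt{\log k}\,(v+b)$.

By (11), $|P_nZ-U|\le1/n\le b/\sqrt n$. So (12) holds with

$$\omega=6\Delta\sqrt{k\log k}+\sqrt{k/n}.$$

Finally, $\min\{1,\omega^2\}\le72k\log k\cdot\min\{\Delta^2,1/k\}+2k/n$, and (19) applies. ■

### D. Proof of Theorem 1

Write $F=F_n$. Expectations are conditional on the samples until we average over them. Let $x_t^*$ follow $\pi_V$ from $x_1^*=x_1$ on the same inputs, with costs $c_t^*$. Applying (7) to both trajectories gives

$$\mathsf G:=\mathbb E\sum_{t\le\ell}\Gamma_t\le1+\mathbb E\sum_{t\le\ell}(c_t-c_t^*). \tag{20}$$

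**Part (a).** We have $c_t=W_F(x_t,q_t)-F(x_{t+1})$ and $c_t^*\ge W_F(x_t^*,q_t)-F(x_{t+1}^*)$. With (20) and (11), this yields

$$\mathsf G\le2+\mathbb E\sum_{t\le\ell}\big[(\mathcal TF-F)(x_t)-(\mathcal TF-F)(x_t^*)\big]\le2+\ell\Big(\frac1n+\sup_{\varphi\in\mathcal F}|(P-P_n)\varphi|\Big).$$

Here $\mathcal F$ consists of the functions $W_G(x,\cdot)-W_G(x',\cdot)$, where $x,x'\in[0,1]$ and $G$ is 1-Lipschitz with $G(0)=0$. They are bounded by $1$. In the supremum norm, they are 2-Lipschitz in $G$ and 1-Lipschitz in each of $x,x'$.

The 1-Lipschitz functions on $[0,1]$ vanishing at $0$ have metric entropy at most $K/\epsilon$. Hence the covering numbers of $\mathcal F$ satisfy $\log\mathcal N(\epsilon)\le K/\epsilon$. Dudley's bound [23, Ch. 8] gives, on average over the samples,

$$\mathbb E\sup_{\varphi\in\mathcal F}|(P-P_n)\varphi|\le\frac K{\sqrt n}\int_0^1\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon\le\frac K{\sqrt n}.$$

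This proves (a).

**Part (b).** If $k_*<3$, then $\min\{\tau,k_*\}\ge k_*/3$. By (14), $r(n)\ge(k_*n)^{-1/2}/3\ge(27n)^{-1/2}$, and part (a) suffices.

Otherwise set $k=\max\{3,\min\{\tau,k_*\}\}$. Then $3\le k\le k_*\le n$, and either $k\ge\tau$ or $k=k_*$. Take $\omega$ from Lemma 3. Define

$$u_t=x_t^*-x_t,\qquad D_t=|u_t|,\qquad e_t=|x_{t+1}-\pi_V(x_t,q_t)|,$$

$$U_t=F'(x_t;u_t),\qquad Z_t=W_F(\cdot,q_t)'(x_t;u_t).$$

Thus $e_t$ is the decision error, $|U_t|,|Z_t|\le D_t$, and $D_1=0$. Let $\mathbb E_t$ condition on everything before $q_t$. With sums over $t\le\ell$ and $0/0=0$, put

$$\mathsf M=\mathbb E\sum e_t,\quad\mathsf D=\mathbb E\sum D_t,\quad\mathsf B=\mathbb E\sum|\mathbb E_t(Z_t-U_t)|,\quad\mathsf S=\mathbb E\sum\frac{(Z_t-U_t)^2}{D_t}.$$

*Step 1: The drift bounds the gaps.* For $s\in(0,1]$, the move from $x_t+su_t$ to $x_{t+1}+su_{t+1}$ is a convex combination of two feasible moves. Hence

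$$W_F(x_t+su_t,q_t)\le(1-s)c_t+sc_t^*+F(x_{t+1}+su_{t+1}).$$

Subtract $W_F(x_t,q_t)=c_t+F(x_{t+1})$, divide by $s$, and let $s\downarrow0$. This gives

$$Z_t-U_{t+1}\le c_t^*-c_t. \tag{21}$$

Summing and using (20), $U_1=0$ and $U_{\ell+1}\le1$, we get

$$\mathsf G\le2+\mathsf B. \tag{22}$$

*Step 2: The decision errors bound the variance.* By Lemma 1, $\tilde u_t=x_{t+1}^*-\pi_V(x_t,q_t)$ lies between $0$ and $u_t$. Also $|u_{t+1}-\tilde u_t|=e_t$. Therefore

$$|u_{t+1}-u_t|\le e_t+D_t-|\tilde u_t|\le2e_t+D_t-D_{t+1},$$

and so

$$\sum|u_{t+1}-u_t|\le2\sum e_t-D_{\ell+1}. \tag{23}$$

On the convex cone $\{|z|\le D\}$, define $\Phi(z,D)=(z+D)^2/D$, with $\Phi(0,0)=0$. Then $0\le\Phi\le4D$. Away from the origin, $\partial_z\Phi\in[0,4]$ and $\partial_D\Phi=1-z^2/D^2\in[0,1]$.

By (21) and the Lipschitz property of $h_q$, we have $Z_t-U_{t+1}\le|u_{t+1}-u_t|$. Also $D_t-D_{t+1}\le|u_{t+1}-u_t|$. Integrating along the segment between the two points gives

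$$\Phi(Z_t,D_t)\le\Phi(U_{t+1},D_{t+1})+5|u_{t+1}-u_t|. \tag{24}$$

On the other hand,

$$\Phi(Z_t,D_t)-\Phi(U_t,D_t)=\frac{(Z_t-U_t)^2}{D_t}+2\Big(1+\frac{U_t}{D_t}\Big)(Z_t-U_t). \tag{25}$$

The coefficient $2(1+U_t/D_t)$ lies in $[0,4]$ and is known before $q_t$. So the expected sum of (25) is at least $\mathsf S-4\mathsf B$. By (23) and (24), it is at most $\mathbb E[4D_{\ell+1}-5D_{\ell+1}]+10\mathsf M$. Thus

$$\mathsf S\le10\mathsf M+4\mathsf B. \tag{26}$$

*Step 3: The gaps bound the decision errors.* The convex function $\psi(y)=h_{q_t}(y-x_t)+V(y)$ is minimized at $\pi_V(x_t,q_t)$. So $\Gamma_t$ is the integral of $|\psi'|$ over an interval of length $e_t$. For every $\delta>0$, it follows that

$$e_t\le\mathrm{Leb}\{|\psi'|\le\delta\}+\Gamma_t/\delta.$$

Choose $\delta=26\omega$. By (8),

$$\mathsf M\le H:=\rho\ell\delta^\alpha+\mathsf G/\delta. \tag{27}$$

*Step 4: We have $\mathsf D\le kH$.* If $k=k_*$, then $\delta\ge\sqrt{k/n}$ and (14) give $kH\ge\ell\ge\mathsf D$.

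Now let $k\ge\tau$. Let $\xi^s$ be the trajectory that follows $\pi_F$ in slots $1,\dots,s$ and $\pi_V$ afterwards. Then $\xi_t^0=x_t^*$ and $\xi_t^{t-1}=x_t$, so $D_t\le\sum_{s=1}^{t-1}|\xi_t^s-\xi_t^{s-1}|$. The trajectories $\xi^s$ and $\xi^{s-1}$ are at distance $e_s$ at time $s+1$. From then on, both follow $\pi_V$ on the same fresh inputs. By (9), $\mathsf D\le\tau\mathsf M\le kH$.

*Step 5: Combining the inequalities.* Apply (12) with $(x,u)=(x_t,u_t)$, sum, and use the Cauchy–Schwarz inequality. With Step 4, (26) and (27),

$$\mathsf B\le\omega\Big(\sqrt{\mathsf D\mathsf S/k}+\mathsf D/k\Big)\le\omega\big(\sqrt{H\mathsf S}+H\big)\le\omega\,\frac{3H+\mathsf S}2\le\omega\Big(\frac{13}2H+2\mathsf B\Big).$$

If $\omega\le1/4$, then $\mathsf B\le13\omega H=(\rho\ell\delta^{1+\alpha}+\mathsf G)/2$. By (22), $\mathsf G\le4+\rho\ell(26\omega)^{1+\alpha}$. If $\omega>1/4$, we use $\mathsf G\le2\ell$. In both cases,

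$$\mathsf G\le4+K\rho\ell\min\{1,\omega^2\}^{(1+\alpha)/2}.$$

Average over the samples. Jensen's inequality and Lemma 3 give the bound $4+K\rho\ell(k\log^2k/n)^{(1+\alpha)/2}$. Since $k\le3\min\{\tau,k_*\}$ and $k\le2+\min\{\tau,n\}$, part (b) follows from (14). ■

### E. Proof of Theorem 2 and Corollary 1

Epoch $j\ge0$ uses $n_j=2^jN$ samples and covers the slots with $n_j\le N+t-1<2n_j$. Its starting state is a function of those samples, so Theorem 1 applies.

For $n_j\le n<2n_j$, we have $r(n_j)\le2r(n)$. Also $n_jr(n_j)\ge1$, so the additive constant of Theorem 1 is absorbed in every complete epoch. At most one epoch is incomplete. Summing and using Lemma 2 proves (15).

The same argument applies with $n^{-1/2}$ in place of $\Lambda(n)r(n)$. For $0<b<1$, integral comparison gives

$$\sum_{n=N}^{N+T-1}n^{-b}\le\frac{2T}{(1-b)(N+T)^b},\qquad\sum_{n=N}^{N+T-1}\frac1n\le2\log\Big(1+\frac TN\Big). \tag{28}$$

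This proves the first claim of Theorem 2 and, with Proposition 1, the bound (16). Under the further hypotheses of Corollary 1, Proposition 1(c) applies for some $m$ and $\beta$. Then $\tau<\infty$ and $\Lambda\le\log^2(2+\tau)$. ■

### F. Proof of Theorem 3

*Step 1: A family of laws.* Fix an integer $m\ge12$, and put $\kappa=1/m$. Fix $0<\beta\le\kappa$ and $0<\epsilon\le1/16$. The unknown parameter is $z\in I=[1/2-\epsilon,1/2+\epsilon]$.

A surplus slot has $(\hat w,w)=(0,1/\eta^+)$. Its price $s=p^+/\eta^+$ is uniform on $[0,1/2]$ if the battery is lossless or the no-dumping rule is in force. Otherwise $s=0$. Let $\bar s$ be its mean.

A shortage slot has $(\hat w,w)=(1/\eta^-,0)$. With $\theta=p^-/\eta^-$, its cost is $h_q(a)=\theta a$ on $[-1,0]$. In each slot, the price that does not affect the cost is an independent uniform variable on $[0,1]$. All costs are convex and 1-Lipschitz. The law $P_z$ is as follows.

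| Slot type | Probability | Law of $\theta$ |
|---|---|---|
| Surplus | $\kappa$ | not used |
| Expensive shortage | $\nu(z)$ | uniform on $[3/4,1]$ |
| Critical shortage | $\beta$ | uniform on $I$ |
| Cheap shortage | $1-\kappa-\beta-\nu(z)$ | uniform on $[0,1/4]$ |

Here

$$\nu(z)=\frac{\kappa(z+\bar s)-\beta\chi(z)}{7/8-z},\qquad\chi(z)=\frac{(1/2+\epsilon-z)^2}{4\epsilon}.$$

For $z\in I$, the number $\chi(z)\le\epsilon$ is the mean of $(\theta-z)^+$ in a critical slot, and $|\chi'|\le1$. Direct bounds give $\kappa/2\le\nu\le3\kappa$ and $|\nu'|\le16\kappa$. Cheap slots have probability at least $1-5\kappa>1/2$. Only the slot type carries information about $z$, so the Fisher information of one sample is at most

$$(16\kappa)^2(2/\kappa+2)\le600\kappa.$$

*Step 2: Membership in the class.* Take $V(x)=-zx$. In a surplus slot it is optimal to fill the battery, and $W_V=-s(1-x)-z$. In a shortage slot, $W_V=-\max\{\theta,z\}x$. The slope of $\mathcal TV$ is therefore

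$$\kappa\bar s-(1-\kappa)z-\nu(z)(7/8-z)-\beta\chi(z)=-z.$$

So $V$ solves (5). A surplus slot merges all trajectories, so the residence time is at most $m$.

Outside critical slots, $|h_q'+V'|>1/8$. For $\delta\le1/8$, the left side of (8) is thus at most $\beta\min\{1,\delta/\epsilon\}\le\beta(\delta/\epsilon)^\alpha$. For $\delta>1/8$, it is at most $1\le8\delta^\alpha$. Hence $P_z\in\mathcal P(\alpha,\rho,\tau)$ whenever $m\le\tau$ and $\beta\le\rho\epsilon^\alpha$.

For $\alpha=1$, the conditional density of $\theta$ in a shortage slot is then at most $\frac{12}{11}\max\{4,\rho/2\}\le\rho$. This gives the density claim.

*Step 3: Loss in one block.* Divide time into blocks of $m$ slots. Call a block a *test* if it consists of one surplus slot, one later critical slot, and $m-2$ cheap slots. For every $z$, this has probability at least

$$\binom m2\kappa\beta(1-5/m)^{m-2}\ge m\beta/K.$$

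In a test, let $x$ be the SoC just before the critical slot, and let $v\in[0,x]$ be the discharge in that slot. The missing energy $1-x$ was either absent after the surplus slot or discharged in a later cheap slot. Both incur a gap of at least $1/8$ per unit. Since $|\theta-z|\le1/8$ in the critical slot, the gaps of the block sum to at least

$$\frac{1-x}8+v(z-\theta)^++(x-v)(\theta-z)^+\ \ge\ (\theta-z)^+-v(\theta-z)\ \ge\ 0. \tag{29}$$

Give $z$ the prior density $\epsilon^{-1}\cos^2\big(\pi(z-1/2)/(2\epsilon)\big)$ on $I$. Its Fisher information is $\pi^2/\epsilon^2$. Let $\bar z$ be the posterior mean given the $N+jm$ samples that precede block $j\ge0$.

For each $z$, the expected sum of gaps in block $j$ is at least $m\beta/K$ times the mean of the middle term of (29), with the block drawn from its conditional law given a test. This conditional law does not depend on $z$, and the block is independent of the past. In this experiment, averaged over the prior,

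$$\mathbb E[v(\theta-z)]=\mathbb E[v(\theta-\bar z)]\le\mathbb E\chi(\bar z).$$

The middle term of (29) therefore has mean at least

$$\mathbb E[\chi(z)-\chi(\bar z)]=\frac{\mathbb E(z-\bar z)^2}{4\epsilon}.$$

We now use the van Trees inequality [18]. Suppose a smooth family has Fisher information at most $i_1$ per sample, and a smooth prior vanishes at its endpoints and has information $i_0$. Then every estimator from $n$ samples has Bayes mean squared error at least $1/(ni_1+i_0)$. Thus block $j$ contributes at least

$$\frac{m\beta}{K\epsilon}\cdot\frac1{N/m+j+\epsilon^{-2}}.$$

If $T\ge m$, summing over the $\lfloor T/m\rfloor\ge T/(2m)$ blocks and using Lemma 2 gives

$$1+\sup_z\mathcal R\ \ge\ \frac{m\beta}{K\epsilon}\log\Big(1+\frac T{N+m\epsilon^{-2}}\Big). \tag{30}$$

If $T<m$, the right side is at most $\epsilon/K$. As $\mathcal R\ge0$, (30) then holds as well.

*Step 4: Choice of parameters.* Let $n=N+T$ and $\Sigma=\sum_{i=N}^{n-1}r(i)$. Take

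$$m=\lfloor\min\{\tau,k_*(n)\}\rfloor,\qquad\epsilon=\tfrac1{16}\sqrt{m/n},\qquad\beta=\rho\epsilon^\alpha.$$

By (14), $\beta\le1/m$. Since $m\epsilon^{-2}=256n$, (30) gives

$$1+\sup_P\mathcal R\ge Tr(n)/K. \tag{31}$$

For $\alpha<1$, applying (28) to each term of (13) gives $\Sigma\le K_\alpha Tr(n)$. This proves (17).

For $\alpha=1$, put $n_0=\rho^2\tau^3$, so that $r(i)=\rho^{1/3}i^{-2/3}\min\{1,(n_0/i)^{1/3}\}$. If $n\le2n_0$, then (28) gives $\Sigma\le KTr(n)$, and (31) suffices. If $n>2n_0$, take instead $m=\lfloor\tau\rfloor$, $\beta=1/m$ and $\epsilon=1/(\rho m)$. Then (30) gives

$$1+\sup_P\mathcal R\ge\frac{\rho\tau}K\log\Big(1+\frac T{N+n_0}\Big). \tag{32}$$

The terms of $\Sigma$ with $i\ge n_0$ are at most $2\rho\tau/(i+n_0)$, so their sum is at most a constant times the right side of (32). The terms with $i<n_0$ sum to at most $3\rho\tau$. They occur only if $N<n_0$, in which case $T>n_0$ and the logarithm exceeds $\log(3/2)$. This proves (17) for $\alpha=1$.

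If no margin is required, take $m=12$, $\beta=1/12$ and $\epsilon=1/(16\sqrt n)$ in (30). This gives the last claim. ■

### G. Computing the Estimator

Let Assumption 1 hold, and let $F,G$ be convex with $F'\le G'+\epsilon$ almost everywhere, where $\epsilon\ge0$. Then $\max I_F(\lambda+\epsilon)\ge\max I_G(\lambda)$ and $\min J_q(\lambda+\epsilon)\le\min J_q(\lambda)$. By (18), $\partial_+W_F\le\partial_+W_G+\epsilon$. So $\mathcal T_n$ is nonexpansive in the Lipschitz seminorm on convex functions.

Let $\gamma=1-1/(2n)$. Starting from $F=0$, repeatedly apply $\gamma\mathcal T_n$ and round all slopes toward zero to multiples of $1/(16n^2)$. Every iterate is convex, 1-Lipschitz and piecewise linear with $O(n^2)$ pieces. Each $W_F(\cdot,q)$ is obtained by merging two sorted lists of slopes.

After $j=\lceil2n\log(8n)\rceil$ iterations, the seminorm distance to the fixed point of $\gamma\mathcal T_n$ is at most $\gamma^j+1/(8n)\le1/(4n)$. Hence

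$$\mathrm{Lip}(\mathcal T_nF-F)\le\frac2{4n}+\frac1{2n}=\frac1n,$$

which is (11). ■
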